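# Radial and tangential orientation selectivity: Asymptotic eigenfunctions of a layered network with eccentricity-dependent arbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Davey, Grayden and Burkitt derived the eigenfunctions of Linsker's three-layer Hebbian network when all arbors in a layer have the same radius. From numerical examples, they reported that radially oriented cells emerge when the first arbor radius grows in proportion to eccentricity. This paper treats that second network analytically, in the linear regime of learning and without assuming that the homeostatic constant is small. First, in the limit of a slowly growing radius, we determine every eigenfunction whose eigenvalue has a non-zero limit. The degenerate eigenvalues split according to an explicit Ince operator, which homeostasis modifies in an explicit way. Second, for every growth rate and every homeostatic constant, a cell whose eccentricity exceeds an absolute multiple of its own arbor radius has a simple leading eigenvalue, with an eigenfunction symmetric about the radial line. Third, let $k$ be the homeostatic constant divided by the local input variance. For every growth rate, and gratings in a fixed frequency band on the second layer, the leading eigenfunction of a sufficiently peripheral cell prefers the radial orientation if $k>-1/2$ and the tangential orientation if $k<-1/2$.

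## 1 Introduction

Hebbian plasticity can produce structured receptive fields from unstructured activity. In the network of Linsker (1986), overlapping arbors turn noise in a first layer into correlated activity in a second, and these correlations shape the synapses onto a third. Learning is linear until the weights reach their bounds, so the fastest growing receptive field is the leading eigenfunction of an integral operator.

MacKay and Miller (1990) analysed the network in these terms. They showed that the homeostatic constant $k_2$ acts only on modes with non-zero mean, and that a negative $k_2$ can leave a degenerate pair of bi-lobed modes in the lead. Wimbauer et al. (1998) derived Cartesian eigenfunctions for $k_2=0$. Fumarola et al. (2021) studied symmetry breaking in a related translation-invariant model with competing arbors.

Davey et al. (2018) gave the polar eigenfunctions for $k_2=0$ and treated $k_2$ as a first-order perturbation. Finite-rank changes of the same Gaussian operator have since been solved exactly, through secular equations, in work on tests of normality (Ebner et al., 2026; Gkoumas et al., 2026). That method also handles arbitrary $k_2$. All of these results start from a Gaussian covariance of constant width.

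Davey et al. also introduced a network in which the arbor radius is proportional to eccentricity, the distance from the centre of the layer. They derived its covariance, computed the leading eigenfunctions of three cells numerically, and reported radial orientation. We know of no analytical result on the eigenfunctions of this network.

Here we extend their eigenfunction theorem to that network, for every $k_2$, in the limit where the radius grows slowly. We then prove two results that hold for every growth rate. Outside a central disc, the leading eigenfunction is unique and symmetric about the radial line. In the far periphery, its preferred orientation is radial on one side of a sharp homeostatic threshold and tangential on the other. The proposed mechanism for radial orientation is therefore confirmed in one parameter range and reversed in another.

Section 2 specifies the model, Section 3 gives the eigenfunctions, and Section 4 gives the results on orientation. The proofs are in the Appendix.

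## 2 Methods

### 2.1 Network specification

Uncorrelated noise in layer $A$ drives layer $B$, which drives layer $C$. A layer $B$ neuron at $x\in\mathbb R^2$ has a Gaussian arbor of radius $\sigma|x|$, where $\sigma>0$ is the growth rate. By the count of shared inputs in Davey et al. (2018), the covariance in layer $B$ is

$$Q(x,y)\propto\frac1{|x|^2+|y|^2}\exp\left(-\frac{|x-y|^2}{\sigma^2(|x|^2+|y|^2)}\right).\tag{1}$$

Consider a layer $C$ neuron at $c\,\mathbf e$, where $c>0$ and $\mathbf e=(1,0)$. Its synaptic density is Gaussian, with standard deviation $\ell$ in each coordinate. Write $x=c\,\mathbf e+\ell X$, so that $X_1$ is the radial coordinate, $X_2$ is the tangential coordinate, and the synaptic density is the standard Gaussian measure $\gamma$. The geometry is described by

$$\varepsilon=\frac{\ell}{c},\qquad A=\left(\frac{\ell}{\sigma c}\right)^2 .$$

A function is *symmetric* or *antisymmetric* if it is even or odd in $X_2$. It is *isotropic* if it depends only on $|X|$.

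### 2.2 Neuron model

The neurons are linear. A cell with real weights $f\in L^2(\gamma)$ responds to a grating on layer $B$ with wave vector $\omega=\nu(\cos\psi,\sin\psi)$ with amplitude

$$T(\nu,\psi)=|\hat f(\omega)|,\qquad \hat f(\omega)=\int f(X)e^{i\omega\cdot X}\,d\gamma(X).$$

The stripes are tangential at $\psi=0$ and radial at $\psi=\pi/2$. For symmetric $f$, the tuning curve is even about both angles.

Fix a compact frequency band $I\subset(0,\infty)$. A symmetric $f$ is *radially tuned* if $T$ is strictly increasing in $\psi\in[0,\pi/2]$ for every $\nu\in I$. It is *tangentially tuned* if $T$ is strictly decreasing there for every $\nu\in I$.

### 2.3 Learning dynamics

Put $k=k_2/Q(c\mathbf e,c\mathbf e)$. Within the weight bounds, and after rescaling time, the learning equation is $\dot f=k_1+Hf$, where

$$H=K+k\,1\otimes1,\qquad K(X,Y)=\frac1m\exp\left(-\frac{A|X-Y|^2}{2m}\right),\qquad m=\frac{|\mathbf e+\varepsilon X|^2+|\mathbf e+\varepsilon Y|^2}{2}.\tag{2}$$

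The operators act on $L^2(\gamma)$, and $(f\otimes g)v=\langle g,v\rangle f$. As in earlier work, we study the eigenfunctions of $H$, in which $k_1$ plays no part. The operator is bounded and self-adjoint (Appendix A), and it commutes with the reflection $X_2\mapsto-X_2$.

Davey et al. place a factor $\exp(-|x-c\mathbf e|^2/(\sigma^{BC})^2)$ on both sides of the kernel. Up to a constant factor, that form is unitarily equivalent to (2) with $\ell=\sigma^{BC}/2$.

Setting $\varepsilon=0$ at fixed $A$ gives the homogeneous network, with operator $K_0$. Define $q\in(0,1)$ and three related quantities by

$$A=\frac q{(1-q)^2},\qquad \eta=\frac{1-q}{1+q},\qquad \chi=\frac{q^2}{1+q+q^2},\qquad \mu_n=(1-q)^2q^n .$$

For a polynomial $P$ in $s=(s_1,s_2)$, let

$$\Phi[P](X)=\eta^{-1/2}\exp\left(-\frac{q|X|^2}{2(1-q)}\right)\,(e^{-\Delta/2}P)(X/\sqrt\eta).$$

Let $\mathcal P_n$ be the space of homogeneous polynomials of degree $n$. The known solution is that $K_0$ equals $\mu_n$ on $\Phi[\mathcal P_n]$, which we call *level* $n$. Monomials in $s_1,s_2$ give the Cartesian eigenfunctions. The polar eigenfunctions come from

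$$e_{jl}=\frac{z^j\bar z^l}{\sqrt{j!\,l!}},\qquad z=\frac{s_1+is_2}{\sqrt2}.$$

We take the $e_{jl}$ as an orthonormal basis, which makes $\Phi$ unitary. We write $\phi_0=\Phi[1]$ and $\phi_1=\Phi[s_1]$.

## 3 Eigenfunctions of the learning equation

In this section $A$, $k$ and the level $n$ are fixed, and $\varepsilon\to0$. The growth rate $\sigma=\varepsilon/\sqrt A$ is therefore small.

### 3.1 Eigenfunctions of the simplified learning equation

Define an operator on $\mathcal P_n$ by

$$\mathcal I_n=d_n+\beta\,z\bar z\,\partial_z\partial_{\bar z}+\alpha_n(z\partial_{\bar z}+\bar z\partial_z),\tag{3}$$

where

$$d_n=\frac{n^2}{2q}+\frac n2+1+\frac\chi2(n+1)(n+4),\qquad \beta=\frac{(1-q)^2(1+q)}{q(1+q+q^2)},\qquad \alpha_n=\frac{(1-q)n}{2q}+\chi(n+1).$$

In the basis $e_{jl}$ it is tridiagonal. Its diagonal entries are $d_n+\beta jl$, and the entry joining $e_{jl}$ to $e_{j+1,l-1}$ is $\alpha_n\sqrt{(j+1)l}$.

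**Theorem 1.** *Let $k=0$, and fix $A>0$ and $n\ge0$. For small $\varepsilon>0$, the spectrum of $H$ near $\mu_n$ consists of $n+1$ simple eigenvalues. The eigenpairs are*

$$\lambda=\mu_n\left[1+(1-q)\eta\,E\,\varepsilon^2+O(\varepsilon^3)\right],\qquad f=\Phi[P]+O(\varepsilon),\tag{4}$$

*where $(E,P)$ runs through the eigenpairs of $\mathcal I_n$. In decreasing order of $\lambda$, the eigenfunctions are alternately symmetric and antisymmetric, the first being symmetric. The estimates are uniform for $A$ in compact subsets of $(0,\infty)$.*

Write $P=|s|^ny(\theta)$ in polar coordinates. Then $\mathcal I_nP=EP$ becomes Ince's equation,

$$y''-\xi_n\sin2\theta\;y'+(a+n\xi_n\cos2\theta)\,y=0,\qquad \xi_n=\frac{4\alpha_n}\beta,\qquad E=d_n+\frac\beta4(n^2-a).$$

Thus $y$ is an Ince polynomial, and $\Phi[P]$ is an Ince–Gauss function, which separates in elliptic coordinates (Boyer et al., 1975). Since $0<\xi_n<\infty$, the basis selected by eccentricity is neither the polar nor the Cartesian one when $n\ge2$. The same functions are known to arise when an oscillator is perturbed by astigmatism and spherical aberration (Gutiérrez-Cuevas et al., 2021). What is new here is the reduction of the learning operator to (3).

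### 3.2 Eigenfunctions of the full learning equation

For real $\zeta\notin\{0,1,q^2,q^4,\dots\}$, put

$$S(\zeta)=\sum_{j\ge0}\frac{q^{2j}}{\zeta-q^{2j}},\qquad u_\zeta=\sum_{j\ge0}\frac{q^j}{\zeta-q^{2j}}\,e_{jj}.$$

For odd $n=2j+1$, put

$$v_n=\frac{e_{j+1,j}+e_{j,j+1}}{\sqrt2},\qquad \kappa_n=\frac{\sqrt{j+1}\;q^j(1+q^3)}{1+q+q^2}.$$

**Theorem 2.** *Fix $A>0$ and any real $k\ne0$. As $\varepsilon\to0$, $H$ has the following eigenpairs, with all eigenvectors chosen symmetric or antisymmetric.*

1. *For even $n$, there are $n$ eigenpairs of the form (4), with the row and column of $e_{n/2,n/2}$ deleted from $\mathcal I_n$.*
2. *For odd $n$ with $S(q^n)\neq\eta/k$, there are $n+1$ eigenpairs of the form (4), with $\mathcal I_n$ replaced by*
$$\mathcal I_n+\frac{\kappa_n^2}{q^n(1-q)\,(\eta/k-S(q^n))}\;v_n\otimes v_n .$$
3. *For each root $\zeta$ of $S(\zeta)=\eta/k$ that is not an odd power of $q$, there is one eigenpair $\lambda=\mu_0\zeta+O(\varepsilon^2)$, $f=\Phi[u_\zeta]+O(\varepsilon)$.*
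4. *If $\zeta=q^n$ is a root and $n$ is odd, there are two eigenpairs*
$$\lambda=\mu_n\pm\frac{\mu_0\sqrt\eta\,\kappa_n}{\|u_\zeta\|}\,\varepsilon+O(\varepsilon^2),\qquad f=\Phi\left[v_n\pm\frac{u_\zeta}{\|u_\zeta\|}\right]+O(\varepsilon).$$
*There are $n$ more of the form (4), with $\mathcal I_n$ compressed to $v_n^\perp$.*

*For each $\delta>0$ and all sufficiently small $\varepsilon$, this list contains the whole spectrum outside $[-\delta,\delta]$.*

The equation $S(\zeta)=\eta/k$ is the usual secular equation of the homogeneous network. The contribution of Theorem 2 is the effect of eccentricity, with its dependence on $k$ kept exact.

## 4 Emergence of radial and tangential orientation selectivity

The next result places no restriction on the growth rate.

**Theorem 3.** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\sigma>0$, every $k\in\mathbb R$ and every cell with $\ell/c\le\varepsilon_0$, the top of the spectrum of $H$ is an isolated simple eigenvalue, and its eigenfunction is symmetric.*

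For these cells, a field with opposite lobes mirrored across the radial line never leads. Because the leading eigenvalue stays simple, its eigenfunction depends analytically on $k$. The abrupt switch from an isotropic to a bi-lobed field in the homogeneous network thus becomes a smooth change.

To state the preferred orientation, let

$$N(q)=1+3q-2q^2-4q^3+2q^4-2q^5-q^6-q^7 .$$

**Theorem 4.** *Fix the band $I$, and let $f$ be the leading eigenfunction.*

*(a) For each $\delta>0$ there is $r_0>0$ such that, whenever $A+\varepsilon^2\le r_0^2$, $f$ is radially tuned for all $k\ge-\frac12+\delta$ and tangentially tuned for all $k\le-\frac12-\delta$.*

*(b) Fix $A>0$ and $k<0$ with $S(q)<\eta/k$. As $\varepsilon\to0$, the normalised $f$ converges, up to sign, to the bi-lobed field $\phi_1$. It is tangentially tuned for small $\varepsilon$.*

*(c) Fix $A>0$ and let $k=0$. As $\varepsilon\to0$, up to a term independent of $\psi$,*

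$$\log T=-\varepsilon^2(1-q)^2\nu^2\,\frac{N(q)+q(1+q)(1-q^2)(1-q^2-q^4)\nu^2}{2(1+q)(1+q^2)(1+q+q^2)^2}\,\cos^2\psi+O(\varepsilon^3).\tag{5}$$

*For small $\varepsilon$, $f$ is radially tuned if $A\le14$ and tangentially tuned if $A\ge18$.*

The condition in (b) says exactly that the bi-lobed pair strictly leads in the homogeneous network. The condition in (a) reads $c\ge\ell\sqrt{1+\sigma^{-2}}/r_0$, so it covers the far periphery for every growth rate.

By (1), $k$ is proportional to $k_2c^2$. Part (a) therefore gives the following.

**Corollary.** *Suppose that $\sigma$, $\ell$, $k_2$ and the normalisation of $Q$ are the same for all cells. On the band $I$, the leading eigenfunctions of all sufficiently peripheral cells are radially tuned if $k_2\ge0$, and tangentially tuned if $k_2<0$.*

## 5 Discussion

Theorems 1 and 2 carry the eigenfunction analysis of Linsker's network over to slowly growing arbors, for any homeostatic constant. Theorems 3 and 4 show that eccentricity selects an orientation, as Davey et al. proposed, but that the selected orientation depends on the parameters. The radial tuning proved here has depth of order $\varepsilon^2$ at most. The tangential tuning of the bi-lobed cells has depth of order one. The distinction matters because a stable mean weight requires $k_2<0$.

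The results have several limits. They concern eigenfunctions of the linear equation, and do not describe the weights after saturation. Tuning is measured with gratings on layer $B$. The constants $\varepsilon_0$ and $r_0$ are not explicit, and we have not determined the preferred orientation for every pair $(A,k)$. Cells close to the layer centre are excluded. The examples of Davey et al. use a layer that is small relative to the receptive fields, so they need not fall within our range.

## Appendix

Throughout, $C$ and $c_*$ denote positive constants that may change from line to line.

### A. Expansion of the learning operator

Identify the plane with $\mathbb C$ and use log-polar coordinates $1+\varepsilon X=e^{t+i\theta}$ on the cylinder $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$. Put

$$\rho=e^{-|X|^2/2},\qquad g=e^t\rho f,\qquad w(t,\theta)=\operatorname{sech}t\;\exp\left(-\frac{1-\cos\theta\operatorname{sech}t}{\sigma^2}\right).$$

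Since $m=e^{t+t'}\cosh(t-t')$, a change of variables gives

$$\langle f,Kf\rangle=\frac{\int g\,(w*g)}{(2\pi\varepsilon^2)^2},\qquad \|f\|^2=\frac{\int g^2/\rho}{2\pi\varepsilon^2},\qquad \langle f,1\rangle=\frac{\int e^tg}{2\pi\varepsilon^2}.\tag{6}$$

As $\|w\|_1\le2\pi^2$ and $\rho\le1$, the operator $K$ is bounded.

**Lemma 1.** *Uniformly for bounded $A\ge0$, we have $K=K_0+\varepsilon K_1+\varepsilon^2K_2+O(\varepsilon^3)$ in operator norm. The kernels of the $K_i$ are the Taylor coefficients of (2), and the $K_i$ are Lipschitz in $A$ on bounded sets.*

*Proof.* Let $\Omega=\{|\varepsilon X|\le\frac12\}$. Outside $\Omega$ we have $\rho\le e^{-1/(8\varepsilon^2)}$. The bilinear form of (6) and Young's inequality give

$$\|K-1_\Omega K1_\Omega\|\le2\pi\varepsilon^{-2}e^{-1/(16\varepsilon^2)}.$$

On $\Omega\times\Omega$ we have $\frac14\le m\le\frac94$, also for all smaller values of $\varepsilon$. The Taylor remainder there is at most $C\varepsilon^3(1+|X|+|Y|)^C$, which has Hilbert–Schmidt norm $O(\varepsilon^3)$.

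Each $K_i$ has as its kernel a polynomial in $(A,X,Y)$ times $e^{-A|X-Y|^2/2}$. Its part outside $\Omega\times\Omega$ is therefore exponentially small in Hilbert–Schmidt norm, and its derivative in $A$ is bounded in that norm. ∎

Under $X\mapsto-X$, the operators $K_0$ and $K_2$ preserve parity and $K_1$ reverses it.

We also use standard degenerate perturbation theory (Kato, 1995), in the following form.

**Lemma 2.** *Let $M(h)=M_0+hM_1+h^2M_2+O(h^3)$ be bounded and self-adjoint. Let $\zeta$ be an isolated eigenvalue of $M_0$ with finite-rank eigenprojection $\Pi$. Let $R$ be $(\zeta-M_0)^{-1}$ on $\ker\Pi$ and zero on the range of $\Pi$. Then the spectrum of $M(h)$ near $\zeta$ agrees, with multiplicity and up to $O(h^3)$, with that of the matrix*

$$\zeta+h\,\Pi M_1\Pi+h^2\,\Pi(M_2+M_1RM_1)\Pi .\tag{7}$$

*A corresponding unit eigenvector $F$ satisfies $F=\Pi F+hRM_1\Pi F+O(h^2)$, and $\Pi F$ solves the eigenvalue equation of (7) up to $O(h^3)$. The constants depend only on the rank, the isolation distance and the bounds in the expansion.*

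This follows by solving the eigenvalue equation for $(1-\Pi)F$ and substituting into the equation for $\Pi F$.

### B. Derivation of the eigenfunctions

#### B.1 Generating functions

We use Mehler's formula in the representation of Bargmann (1961). With $Z=X/\sqrt\eta$ and $t\in\mathbb R^2$, we have $\Phi[e^{t\cdot s}]=\phi_0\,e^{t\cdot Z-|t|^2/2}$. Completing the square gives

$$\widehat{\Phi[P]}(\omega)=\sqrt{1-q^2}\;e^{-(1-q)|\omega|^2/2}\,(e^{q\Delta/2}P)\big(i\sqrt{1-q^2}\,\omega\big).\tag{8}$$

At $\omega=0$ this shows that $1=\sqrt{1-q^2}\,\Phi[u]$, where $u=e^{qz\bar z}=\sum_j q^je_{jj}$. Put $h=\varepsilon\sqrt\eta$. By Lemma 1,

$$\mu_0^{-1}\Phi^{-1}H\Phi=M_0+\frac k\eta\,u\otimes u+hM_1+h^2M_2+O(h^3).\tag{9}$$

The measure $\mu_0^{-1}\phi_0(X)K_0(X,Y)\phi_0(Y)\,d\gamma(X)\,d\gamma(Y)$ is a centred Gaussian probability measure. Under it,

$$U=\frac{X+Y}{2\sqrt\eta},\qquad V=\frac{X-Y}{2\sqrt\eta}$$

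are independent, with variances $\frac{1+q}2$ and $\frac{1-q}2$ per coordinate. Let $D=\frac A2|X-Y|^2=\frac{2q}{1-q^2}|V|^2$. Since $m=1+2hU_1+h^2(|U|^2+|V|^2)$, the ratio of kernels is

$$\frac K{K_0}=1-2hU_1L_1(D)+h^2\left[4U_1^2L_2(D)-(|U|^2+|V|^2)L_1(D)\right]+\cdots,\tag{10}$$

where $L_1(D)=1-D$ and $L_2(D)=1-2D+D^2/2$.

Pairing with two exponential generating functions produces a factor $e^{qs\cdot t}$ and shifts the means of $U$ and $V$ to $\frac{1+q}2(s+t)$ and $\frac{1-q}2(s-t)$. Hence $M_i$ sends $e^{t\cdot s}$ to $G_i(s,t)e^{qs\cdot t}$, where $G_i$ is the shifted expectation of the coefficient of $h^i$ in (10).

Put $\Theta=\frac q2|s-t|^2$. The required Gaussian moments are

$$\mathbb E L_i(D)=\eta^iL_i(\Theta),\qquad \operatorname{Cov}(|V|^2,D)=2\eta\,(q+(1-q)\Theta),$$

$$\mathbb E(|U|^2+|V|^2)=2+\frac{1+q^2}q\,\Theta+(1+q)^2s\cdot t .$$

They give $G_0=1$ and

$$G_1=-(1-q)(s_1+t_1)(1-\Theta),\tag{11}$$

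$$\frac{G_2}{1-q}=(1-q)(s_1+t_1)^2L_2(\Theta)+\frac{\Theta^2-(1-q)\Theta}q-(1+q)(s\cdot t)(1-\Theta).\tag{12}$$

On $\mathcal P_n$, the operator $M_i$ therefore equals $q^nG_i(s,\partial/q)$, with all derivatives placed on the right. In particular, $M_0=q^n$ there.

#### B.2 Simplified learning equation

By (11) and self-adjointness, on $\mathcal P_n$,

$$M_1=(1-q)\left(-q^n\mathsf B-q^{n-1}\mathsf B^*+q^{n+1}\mathsf C+q^{n-2}\mathsf C^*\right).\tag{13}$$

Here $\mathsf B=s_1(1+s\cdot\partial)-\frac12|s|^2\partial_1$ and $\mathsf C=\frac12s_1|s|^2$ raise the degree by one and by three:

$$\sqrt2\,\mathsf Be_{jl}=(j+1)^{3/2}e_{j+1,l}+(l+1)^{3/2}e_{j,l+1},$$

$$\sqrt2\,\mathsf Ce_{jl}=\sqrt{(j+1)(l+1)}\left(\sqrt{j+2}\;e_{j+2,l+1}+\sqrt{l+2}\;e_{j+1,l+2}\right).$$

Apply Lemma 2 with $\zeta=q^n$. Then $\Pi M_1\Pi=0$. Summing over the four intermediate levels $n\pm1$ and $n\pm3$ gives

$$\frac{\Pi M_1RM_1\Pi}{q^n(1-q)}=[\mathsf B^*,\mathsf B]+\chi[\mathsf C^*,\mathsf C]-\frac{1-q}q(\mathsf B\mathsf B^*+\mathsf C\mathsf C^*).\tag{14}$$

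To compute $\Pi M_2\Pi$, let $\tau,\bar\tau$ be commuting symbols for $\partial_z,\partial_{\bar z}$, and put $\mathsf n=z\tau+\bar z\bar\tau$ and $\mathsf p=z\bar z\tau\bar\tau$. Under the substitution $t=\partial/q$,

$$s\cdot t=\frac{\mathsf n}q,\qquad \Theta=qz\bar z-\mathsf n+\frac{\tau\bar\tau}q,\qquad (s_1+t_1)^2=\frac{\Theta+2\mathsf n}q+\frac{(z+\bar\tau/q)^2+(\bar z+\tau/q)^2}2 .$$

The degree-preserving part of (12) is therefore

$$\frac{1-q}q\left[\mathsf n+2\mathsf n^2+\tfrac12\mathsf n^3-4\mathsf p-\mathsf{np}+(z\bar\tau+\bar z\tau)(1+\mathsf n+\mathsf p)\right]+\frac{2\mathsf p}q-2\mathsf n-\mathsf n^2 .\tag{15}$$

On $e_{jl}$ with $j+l=n$, the symbols $\mathsf n^i$, $\mathsf p$ and $\mathsf{np}$ act as $n(n-1)\cdots(n-i+1)$, $jl$ and $(n-2)jl$ respectively.

All the operators in (14) and (15) are tridiagonal. In the table, the last column is the entry joining $e_{jl}$ to $e_{j+1,l-1}$, divided by $\sqrt{(j+1)l}$.

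| Operator | Diagonal entry | Off-diagonal factor |
|---|---|---|
| $[\mathsf B^*,\mathsf B]$ | $\frac12(3n^2+3n+2)-3jl$ | $0$ |
| $[\mathsf C^*,\mathsf C]$ | $\frac12(n+1)(n+4)+3jl$ | $n+1$ |
| $\mathsf B\mathsf B^*+\mathsf C\mathsf C^*$ | $\frac12n^3-(n+1)jl$ | $(j+1)l-\frac n2$ |
| (15) | $\frac{1-q}q\left(\frac12n^2(n+1)-(n+2)jl\right)+\frac{2jl}q-n(n+1)$ | $\frac{1-q}q(j+1)l$ |

The sum of (14) and (15) has diagonal entry $d_n+(q^{-1}-2+3\chi)jl=d_n+\beta jl$ and off-diagonal factor $\alpha_n$. Thus

$$\Pi(M_2+M_1RM_1)\Pi=q^n(1-q)\,\mathcal I_n .$$

A symmetric tridiagonal matrix with positive off-diagonal entries has simple eigenvalues, and its $i$-th eigenvector from the top has $i-1$ sign changes. The reflection $e_{jl}\leftrightarrow e_{lj}$ reverses the order of the basis and commutes with $\mathcal I_n$, so the symmetries alternate as stated. Lemma 2 now proves Theorem 1. ∎

#### B.3 Full learning equation

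Let $M^k=M_0+(k/\eta)\,u\otimes u$. This compact operator agrees with $M_0$ on the orthogonal complement of the isotropic vectors.

An isotropic eigenvector satisfies $(\zeta-M_0)F=(k/\eta)\langle u,F\rangle u$. If $\zeta=q^{2j}$, the $e_{jj}$ component forces $\langle u,F\rangle=0$. Then $F$ is a multiple of $e_{jj}$, which is not orthogonal to $u$, a contradiction. The non-zero isotropic eigenvalues are therefore the roots of $S(\zeta)=\eta/k$, each with the single eigenvector $u_\zeta$.

We apply Lemma 2 to (9) with $M^k$ as the unperturbed operator. In cases 1–3, parity gives $\Pi M_1\Pi=0$, and case 3 follows at once.

In case 1, the eigenspace is the complement of $e_{n/2,n/2}$ in $\mathcal P_n$. The operator $M_1$ maps it into odd levels, where $M^k=M_0$. The second-order matrix is thus the compression of $q^n(1-q)\mathcal I_n$.

Now let $n=2j+1$ and $\zeta=q^n$. Vectors of $\mathcal P_n$ orthogonal to $v_n$ have no isotropic component after $M_1$ is applied. For $v_n$, (13) gives

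$$\langle u_\zeta,M_1v_n\rangle=\sqrt{j+1}\left[(j+1)(q^j-q^{j+1})+\frac{(j+2)q^{j+3}-jq^j}{1+q+q^2}\right]=\kappa_n .\tag{16}$$

In case 2, the rank-one resolvent formula replaces $R$ by

$$R+\frac{u_\zeta\otimes u_\zeta}{\eta/k-S(\zeta)}.$$

Together with (16), this gives the stated matrix.

In case 4, the eigenspace is spanned by $\mathcal P_n$ and $u_\zeta$. By (16), $\Pi M_1\Pi$ has eigenvalues $\pm\kappa_n/\|u_\zeta\|$ on the two stated vectors, and it vanishes on $\mathcal P_n\cap v_n^\perp$. The second-order term of (7), compressed to this kernel, is the compression of $q^n(1-q)\mathcal I_n$. First-order perturbation theory within the matrix (7) gives the result.

Within either symmetry class, each of these modifications of $\mathcal I_n$ is tridiagonal with non-zero off-diagonal entries. Its eigenvalues in that class are simple, which justifies the $O(\varepsilon)$ errors in the eigenfunctions. Completeness outside $[-\delta,\delta]$ follows from norm convergence in (9). This proves Theorem 2. ∎

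### C. Simplicity and symmetry of the leading eigenfunction

Let $\lambda_2$ be the second min–max value of $K$, that is, the infimum over closed hyperplanes of the supremum of the Rayleigh quotient. Let $\lambda_*$ be the supremum on the particular hyperplane $1^\perp$. We show that

$$\lambda_*>\lambda_2\qquad\text{for all }A>0\text{ and }0<\varepsilon\le\varepsilon_0 .\tag{17}$$

**Why (17) implies Theorem 3.** The essential spectrum of $H$ equals that of $K$ and lies at or below $\lambda_2$. The top $\lambda$ of the spectrum of $H$ is at least $\lambda_*$, so it is an isolated eigenvalue.

For $k\ge0$ the kernel is positive. By the Perron–Frobenius theorem, $\lambda$ is simple and its eigenfunction is positive, hence symmetric.

For $k<0$ we have $H\le K$, so the second min–max value of $H$ is at most $\lambda_2$, and $\lambda$ is simple. Suppose that its eigenfunction were antisymmetric. It would then have mean zero and be an eigenfunction of $K$, orthogonal to the positive one. This would give $K$ two eigenvalues above $\lambda_2$, which is impossible.

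It suffices to prove (17) eventually along every sequence with $\varepsilon\to0$ and $A\to A_\infty\in[0,\infty]$.

**Case 1: $0<A_\infty<\infty$.** By Theorem 1, $\lambda_2$ is a simple eigenvalue of $K$. In the representation (9), its unit eigenvector $F$ can be chosen with $\Pi F\to v_1=s_1$. Since $u$ is orthogonal to $\mathcal P_1$, Lemma 2 and (16) give

$$\langle u,F\rangle=h(\kappa_1+o(1))\ne0 .$$

Let $F'$ be the leading eigenvector at $k=0$. The vector $\langle u,F\rangle F'-\langle u,F'\rangle F$ is orthogonal to $u$ and has a non-zero component along $F'$. Its image under $\Phi$ has mean zero and Rayleigh quotient above $\lambda_2$.

**Case 2: $A_\infty=0$.** Here $\phi_0=1+O(A)$, $\phi_1=X_1+O(A)$, $\mu_1\sim A$ and $\mu_2\sim A^2$. Put $W=(X_1^2-X_2^2)/2$. Expanding $1/m$ and using Lemma 1 gives

$$\begin{aligned}K_1&=-\phi_0\otimes\phi_1-\phi_1\otimes\phi_0+O(A),\\ K_2&=2\phi_1\otimes\phi_1+W\otimes\phi_0+\phi_0\otimes W+O(A).\end{aligned}\tag{18}$$

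The trial function $\phi_1$ has mean zero, so

$$\lambda_*\ge\mu_1+(2+o(1))\varepsilon^2 .\tag{19}$$

For a unit vector $f$, let $a=\langle f,\phi_0\rangle$ and $b=\langle f,\phi_1\rangle$, and let $p$ be the norm of its part in levels $n\ge2$. Restrict to the hyperplane $a=\varepsilon b$. Then

$$\langle f,K_0f\rangle\le\varepsilon^2b^2+\mu_1-\tfrac12Ap^2,\qquad \langle f,K_2f\rangle=2b^2+o(1).$$

The remainder in $K_1$ reverses parity, and the even part of $f$ has norm at most $\varepsilon+p$. Hence $\langle f,K_1f\rangle\le-2\varepsilon b^2+CA(\varepsilon+p)$. Adding the terms,

$$\langle f,Kf\rangle\le\mu_1+(b^2+o(1))\varepsilon^2+CA\varepsilon p-\tfrac12Ap^2\le\mu_1+(1+o(1))\varepsilon^2 .$$

This bounds $\lambda_2$, and comparison with (19) gives (17).

**Case 3: $A_\infty=\infty$.** We use a harmonic approximation, with a compactness argument of the kind in Bourgain et al. (2001).

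Put $\delta=\sigma/\varepsilon\to0$. In (6), rescale by $(t,\theta)=\sqrt{\sigma\varepsilon}\,Z$ with $|\theta|\le\pi$, and write $G(Z)=g(t,\theta)$. Let $p_\sigma(y)$ be the probability density proportional to $w(\sigma y)$ on $|y_2|\le\pi/\sigma$. The Rayleigh quotient of $K$ is exactly

$$\frac{\|w\|_1}{2\pi\varepsilon^2}\left(1-\delta\,\frac{\mathcal E(G)}{\int G^2/\rho}\right),\tag{20}$$

where

$$\mathcal E(G)=\int\frac{\rho^{-1}-1}\delta\,G^2+\frac1{2\delta}\int p_\sigma(y)\,\|G(\cdot+\sqrt\delta\,y)-G\|_2^2\,dy .$$

We have $w\le\operatorname{sech}t\,\exp(-c_*\min(t^2+\theta^2,1)/\sigma^2)$. Hence $p_\sigma$ tends to the standard Gaussian density, both locally uniformly and in $L^1((1+|y|^2)dy)$. Also $(\rho^{-1}-1)/\delta\to|Z|^2/2$ locally uniformly, and

$$\frac{\rho^{-1}-1}\delta\ge\frac{|e^{t+i\theta}-1|^2}{2\sigma\varepsilon}\ge c_*\min\left(|Z|^2,\frac1{\sigma\varepsilon}\right).\tag{21}$$

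The limiting form is $\mathcal E_0(G)=\frac12\int(|\nabla G|^2+|Z|^2G^2)$. Its lowest eigenvalue is $1$, with eigenfunction $e^{-|Z|^2/2}$, and its next eigenvalue is $2$.

*A trial function with mean zero.* Smooth truncations of $(1+|Z|^2)^{-1}$ at radius $L$ have integral of order $\log L$, while $\mathcal E_0=O(\log L)$. Thus $G\mapsto\int G$ is unbounded in the norm $\mathcal E_0^{1/2}$, and its kernel in $C_c^\infty$ is dense in the form domain. Choose $G\in C_c^\infty$ with $\int G=0$, $\int G^2=1$ and $\mathcal E_0(G)<2$. By (6), $e^{-t}G$ corresponds to a function $f$ with mean zero. Its quotient in (20) satisfies $\mathcal E(e^{-t}G)/\int e^{-2t}G^2/\rho\to\mathcal E_0(G)<2$.

*A bound on a hyperplane.* Consider any sequence with $G\perp e^{-|Z|^2/2}$, $\int G^2/\rho=1$ and $\mathcal E(G)\le2$. Then $\int G^2\to1$, and by (21) no mass escapes to infinity. For each cutoff $\vartheta\in C_c^\infty$, the part $|y|\le1$ of $\mathcal E$ and Plancherel's theorem give

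$$\int\min(|\omega|^2,\delta^{-1})\,|\mathcal F(\vartheta G)(\omega)|^2\,d\omega\le C,$$

where $\mathcal F$ is the ordinary Fourier transform. By the Kolmogorov–Riesz criterion, a subsequence converges in $L^2$ to a unit vector $G_\infty\perp e^{-|Z|^2/2}$.

For each $y$, the difference quotients converge to $y\cdot\nabla G_\infty$ as distributions. Weak lower semicontinuity and Fatou's lemma give $\liminf\mathcal E(G)\ge\mathcal E_0(G_\infty)\ge2$. So on this hyperplane $\mathcal E(G)/\int G^2/\rho\ge2-o(1)$ uniformly.

By (20), these two estimates give (17). This completes the proof of Theorem 3. ∎

### D. Derivation of the tuning curves

An error in $L^2(\gamma)$ produces an error of the same order in $\hat f$ and its first two $\psi$-derivatives, uniformly for $\nu\in I$. For symmetric $f$, the remainders in the expansions of $T^2$ or $\log T$ below are even about $0$ and $\pi/2$. A remainder that is $o(1)$ in $C^2$ therefore has derivative $o(\sin2\psi)$ uniformly.

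It follows that the leading coefficient of $\cos^2\psi$ decides the tuning. A positive coefficient gives tangential tuning, and a negative one gives radial tuning. Below, "const" denotes a term independent of $\psi$.

#### D.1 The far periphery

Take any sequence with $r^2=A+\varepsilon^2\to0$ and $|k+\frac12|\ge\delta$. It suffices to prove the stated tuning along a subsequence.

Let $(\lambda,f)$ be the leading eigenpair, with $\|f\|=1$. By (19), $\lambda>\mu_1$ and $\lambda\ge r^2/2$. Since $\|K-1\otimes1\|=O(r)$,

$$\lambda=\max(1+k,0)+O(r).\tag{22}$$

By Theorem 3, $f$ is symmetric, so we can write

$$f=f_0+b\phi_1+f_++f_- .$$

Here $f_0$ is the isotropic part. The terms $f_\pm$ are the even and odd parts of the remainder under $X\mapsto-X$, and they lie in levels $n\ge2$. Choose the sign so that $a=\langle f,\phi_0\rangle\ge0$.

We project $Hf=\lambda f$ onto four subspaces orthogonal to $1$, so that $k$ drops out. Using (18) and $\mu_2=o(\lambda)$, we obtain, uniformly in $k$,

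$$(\lambda-\mu_1)b=-\varepsilon(a+O(r)),\tag{23}$$

$$f_-=O(\varepsilon r^2/\lambda),\qquad f_+=\frac{\varepsilon^2}\lambda(aW+o(1))+O\!\left(\frac{\varepsilon A}\lambda\right)(|b|+\|f_-\|),\tag{24}$$

$$\lambda\,(f_0-\langle f,1\rangle)=O(r^2a+r^3).\tag{25}$$

By (23), $\varepsilon a/\lambda$ is bounded, so (24) gives $f_\pm\to0$. By (25), $\|f_0\|\le C(a+r)$. Even functions have real transforms and odd functions have imaginary transforms, so

$$T^2=(\hat f_0+\hat f_+)^2+|b\hat\phi_1+\hat f_-|^2,$$

and $\hat f_0$ does not depend on $\psi$.

*Suppose that $\lambda\to0$.* By (22), $\limsup k\le-1$. We claim that $f_-=o(b)$ and $f_+=o(b^2)$ along a subsequence. This is immediate if $|b|$ stays bounded below. If instead $b\to0$, then $\|f_0\|\to1$, so $a$ stays bounded below. Equation (23) then gives $|b|\ge c_*\varepsilon/\lambda$. By (24), $f_-=O(r^2b)$ and $f_+=O((\lambda+A)b^2)$, which proves the claim. Therefore

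$$T^2=\text{const}+b^2\nu^2e^{-\nu^2}\left(\cos^2\psi+o(1)\right),$$

with $b\ne0$, and the tuning is tangential.

*Suppose that $\lambda$ stays bounded below.* Equations (23)–(25) give

$$f_0\to1,\qquad b\sim-\frac\varepsilon\lambda,\qquad f_-=o(b),\qquad f_+=\frac{\varepsilon^2}\lambda(W+o(1)).$$

Since $\hat W=-\frac12\nu^2e^{-\nu^2/2}\cos2\psi$, we obtain from (22)

$$T^2=\text{const}+\frac{\varepsilon^2}\lambda\,\nu^2e^{-\nu^2}\left[\left(\frac1{1+k}-2\right)\cos^2\psi+o(1)\right].$$

Here $k>-1$ eventually. The factor $(1+k)^{-1}-2$ is bounded away from zero, and it is negative exactly when $k>-\frac12$. This proves Theorem 4(a). ∎

#### D.2 Bi-lobed cells

For $k<0$, the largest root of $S(\zeta)=\eta/k$ lies in $(q^2,1)$, where $S$ decreases from $+\infty$ to $-\infty$. That root is below $q$ exactly when $S(q)<\eta/k$.

In this case the leading eigenspace at $\varepsilon=0$ is level $1$. By Lemma 1 and Theorem 3, $f$ converges up to sign to its symmetric unit vector $\phi_1$. By (8), $|\hat\phi_1|^2$ is a positive multiple of $\cos^2\psi$. This proves Theorem 4(b). ∎

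#### D.3 Single-lobed cells

For $k=0$, the leading eigenvector of (9) is $1+hF_1+h^2F_2+O(h^3)$. Write $\varrho=s\cdot s$ and $g=\chi/(2q)$, and let $\equiv$ denote equality modulo isotropic polynomials. From $(1-M_0)F_1=M_11$,

$$F_1=-s_1+g\,s_1\varrho .$$

The next equation is $(1-M_0)F_2\equiv M_1F_1+M_21$. By (12) and (13),

$$\begin{aligned}M_1s_1&\equiv-(1-q)\,s_1^2\left(2q-\tfrac12q^2\varrho\right),\\ M_1(s_1\varrho)&\equiv-(1-q)\,s_1^2\left(2q^2+3q^3\varrho-\tfrac12q^4\varrho^2\right),\\ M_21&\equiv(1-q)^2s_1^2\left(1-q\varrho+\tfrac18q^2\varrho^2\right).\end{aligned}$$

Dividing the terms of degree $n=2,4,6$ by $1-q^n$ gives

$$F_2\equiv s_1^2\left(a_0+a_1\varrho+\tfrac12g^2\varrho^2\right),\qquad a_0=1-\frac{q\chi}{1+q},\qquad a_1=-g\,\frac{2-q+2q^2}{1+q^2}.$$

Put $P_i=e^{q\Delta/2}F_i$. Then

$$P_1=s_1(2\chi-1+g\varrho),\qquad P_2\equiv s_1^2\left[a_0+a_1(\varrho+6q)+\tfrac12g^2(\varrho^2+16q\varrho+48q^2)\right].$$

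Consequently,

$$\begin{aligned}P_2-\tfrac12P_1^2&\equiv s_1^2\left[a_0+6qa_1+6\chi^2-\tfrac12(1-2\chi)^2+\big(a_1+g(1+2\chi)\big)\varrho\right]\\&=s_1^2\,\frac{N(q)-q(1+q)(1-q^2-q^4)\varrho}{2(1+q)(1+q^2)(1+q+q^2)^2}.\end{aligned}$$

In (8) these polynomials are evaluated at $s=i\sqrt{1-q^2}\,\omega$, where $P_1$ is imaginary and $P_2$ is real. Hence $\log T=\text{const}+h^2(P_2-\frac12P_1^2)+O(h^3)$, which is (5).

The function $N(q)/q$ decreases on $(0,1)$, and $N(0.77)>0>N(0.78)$. The function $1-q^2-q^4$ also decreases, and it changes sign between $0.78$ and $0.79$. The numerator in (5) is therefore positive for all $\nu$ when $q\le0.77$, and negative for all $\nu$ when $q\ge0.79$. These ranges contain $A\le14$ and $A\ge18$ respectively. This proves Theorem 4(c). ∎
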